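# An Asymptotically Optimal Policy for Symmetric Unimodal Bandits, and the Value of Knowing the Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a controller samples sequentially from $N\ge2$ populations in order to maximize the expected sum of outcomes. Cowan and Katehakis (2015) gave an asymptotically optimal policy for populations known to be uniform on unknown intervals. We ask how much the knowledge of uniformity is worth. Our controller knows only that each population is a mixture of concentric uniform distributions, that is, symmetric and unimodal. We give a tuning-free index policy that is asymptotically optimal for this class, with an explicit constant and finite horizon bounds. On a uniform population lying below the best mean, it attains the constant of Cowan and Katehakis exactly. On any other uniform population it loses a factor of less than $1/\ln2$. More generally, for every symmetric log-concave population and every gap $\Delta$, it is within a factor $2(1+\alpha)\le4$ of the lower bound for a controller who knows the shape up to location and scale. Here $\alpha$ is the probability that an outcome falls within $\Delta$ of its mean. The constant $2$ cannot be improved.

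# 1. Introduction and Summary

## 1.1 Main Model

Let $\mathcal U$ be the family of densities $f$ on $\mathbb R$ that are symmetric about a center $\mu(f)$ and nonincreasing in $|x-\mu(f)|$. By Khinchine's theorem, these are the mixtures of uniform densities with a common midpoint. A member of $\mathcal U$ is thus a uniform bandit whose span is redrawn at every sample. We assume no moments. The center is the mean whenever a mean exists.

Bandit $i\in\{1,\dots,N\}$ yields i.i.d. outcomes $X^i_1,X^i_2,\dots$ with unknown density $f_i\in\mathcal U$. Write $\mu_i=\mu(f_i)$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If a policy $\pi$ has sampled bandit $i$ a total of $T^i_\pi(n)$ times by time $n$, its regret is

$$R_\pi(n)=\sum_i\Delta_i\,\mathbf E[T^i_\pi(n)].$$

The *shape* of $f$ is the location-scale family $\mathcal F_f$ that it generates.

Cowan and Katehakis (2015) treat the uniform shape. Their simulations show a clear advantage, on uniform data, over policies designed for normal data. Must a controller know the shape in advance to collect this advantage?

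We show that she need not, up to a small factor. Section 2 identifies the optimal constant for $\mathcal U$ and defines a policy. Section 3 proves that the policy attains this constant. Section 4 contains the main result, Theorem 4, which compares it with the known-shape constant for all symmetric log-concave shapes at once.

## 1.2 Preliminaries and Background

Let $\mathbf I(f,g)=\int f\ln(f/g)$. Suppose that each $f_j$ ranges over a family $\mathcal F_j$. A policy is *uniformly fast* (UF) if $R_\pi(n)=o(n^\epsilon)$ for all $\epsilon>0$ on every instance. Burnetas and Katehakis (1996), extending Lai and Robbins (1985), showed that a UF policy satisfies, for each sub-optimal $i$,

$$\liminf_n\frac{\mathbf E[T^i_\pi(n)]}{\ln n}\ \ge\ \frac1{\inf\{\mathbf I(f_i,g):g\in\mathcal F_i,\ \mu(g)>\mu^*\}}.\tag{1}$$

The proof (see also Garivier et al., 2019, Theorem 1) uses only that sub-optimal bandits are sampled $o(n^\epsilon)$ times. It therefore applies to centers as well as to means. For $m>\mu(f)$, we compare the two denominators

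$$\begin{aligned}K(f,m)&=\inf\{\mathbf I(f,g):g\in\mathcal U,\ \mu(g)>m\},\\ K_0(f,m)&=\inf\{\mathbf I(f,g):g\in\mathcal F_f,\ \mu(g)>m\}.\end{aligned}$$

Clearly $K\le K_0$. With $\Delta=m-\mu(f)$, a uniform density of span $S$ has $K_0=\ln(1+2\Delta/S)$. Cowan and Katehakis attain the resulting bound with the index

$$\hat a_t+\tfrac12(\hat b_t-\hat a_t)\,n^{1/(t-2)},\tag{2}$$

where $\hat a_t$ and $\hat b_t$ are the extremes of $t$ outcomes.

For other work with a known shape, see Cowan, Honda and Katehakis (2018) and Lee et al. (2024). Optimal nonparametric policies are known under a given bound on the support (Honda and Takemura, 2010) or on a moment (Agrawal et al., 2021). Scale-free policies appear in Lattimore (2017) and Gupta et al. (2026), and for symmetric outcomes in Tamás et al. (2024).

The closest general result is due to Ramdas (2026), who characterizes the families for which some policy attains (1) and gives a sufficient semicontinuity condition. In view of that work, we do not claim the bare existence of an optimal policy as a contribution. What we believe to be new is the comparison of $K$ with $K_0$, and the explicit policy with its finite horizon bounds.

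In estimation, the idea that an unknown symmetric shape may cost nothing goes back to Stein (1956) and Stone (1975). It concerns regular densities and vanishing perturbations. Kao et al. (2024) and Compton and Valiant (2025) adapt to non-regular shapes, including the uniform, up to logarithmic factors. The bound (1) involves fixed gaps and a divergence that is sensitive to supports and tails, so those results do not give a constant-factor comparison here.

# 2. UCB Policies for Mixtures of Uniform Distributions

## 2.1 The B-K Lower Bound and Its Dual

Fix $f\in\mathcal U$, $X\sim f$ and $m=\mu(f)+\Delta$ with $\Delta>0$. For $y\ge0$ let

$$p(y)=f(m+y),\qquad q(y)=f(m-y),\qquad Q(y)=\mathbf P(|X-m|\le y).$$

Then $p$ is nonincreasing, $p\le q$, and $Q'=p+q$. Let $\hat Q$ be the least concave majorant of $Q$, and set

$$f_m(x)=\tfrac12\hat Q'(|x-m|).$$

Let $\mathcal E_m$ be the set of functions $\phi\ge0$ such that

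$$\int_{m-y}^{m+y}\phi\le2y\ \text{ for all }y>0,\qquad \phi\le1\ \text{ a.e. on }(m,\infty).\tag{3}$$

We say that $\phi$ has $k$ *steps* if $k$ disjoint intervals carry all the mass of $f$, and $\phi$ is a positive constant on each.

Finally, let $\alpha=\mathbf P(|X-\mu(f)|\le\Delta)$, let $\theta=(q-p)/(q+p)$ with $\theta=1$ where $q=0$, and put

$$\psi(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\qquad J=\int_0^\infty(p+q)\,\psi(\theta)\,dy.$$

Thus $J$ is the Jensen–Shannon divergence between $f$ and its reflection about $m$.

The next lemma combines two known ideas: the concave majorant as a Kullback–Leibler projection (Grenander, 1956; Patilea, 2001), and the duality between such projections and log-optimal bets (Larsson et al., 2025). We prove what we need directly.

**Lemma 1.** *We have $f_m\le1/(2\Delta)$, and $\int\phi g\le1$ for all $\phi\in\mathcal E_m$ and all $g\in\mathcal U$ with $\mu(g)\ge m$. Moreover,*

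$$K(f,m)=\mathbf I(f,f_m)=\sup\{\mathbf E\ln\phi(X):\phi\in\mathcal E_m\text{ has finitely many steps}\},\tag{4}$$

$$K(f,m)\ge J\ge\psi(\alpha)>0.\tag{5}$$

**Proof.** For $y<\Delta$, a uniform density centered at $\mu(f)$ gives $[m-y,m+y]$ mass at most $y/(\Delta+y)$. Hence $Q(y)\le y/\Delta$ for all $y$. It follows that $f_m\in\mathcal U$ and $f_m\le1/(2\Delta)$.

An interval with midpoint at least $m$ is the union of a possibly empty interval centered at $m$ and an interval to the right of $m$. So $\phi\in\mathcal E_m$ has average at most $1$ on it. Mixing gives $\int\phi g\le1$, and Jensen's inequality then gives

$$\mathbf I(f,g)\ge\mathbf E\ln\phi(X)\qquad\text{whenever }g\in\mathcal U,\ \mu(g)\ge m.\tag{6}$$

We claim that $\phi^*=f/f_m$, with $0/0=0$, lies in $\mathcal E_m$. Note that $\phi^*(m+y)+\phi^*(m-y)=2Q'(y)/\hat Q'(y)$. Almost everywhere on $\{\hat Q=Q\}$ we have $\hat Q'=Q'\ge2p$. On a component $(u,v)$ of $\{\hat Q>Q\}$, the slope $\hat Q'$ is a positive constant, and

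$$\hat Q'\ \ge\ \frac{Q(y)-Q(u)}{y-u}\ \ge\ 2p(y)\qquad(u<y<v).$$

These facts give both parts of (3). By (6), $K\ge\mathbf I(f,f_m)$.

Conversely, cut the graph of $f_m$ at $m$ and move its right half to the right by $2\epsilon$. Fill the gap at height $\sup f_m$, and normalize. The result lies in $\mathcal U$, has center $m+\epsilon$, and is at least $f_m/(1+2\epsilon\sup f_m)$. Letting $\epsilon\to0$ gives $K\le\mathbf I(f,f_m)$.

For the second equality in (4), let $\phi_\eta=\eta+(1-\eta)\min(\phi^*,1/\eta)\in\mathcal E_m$. Concavity of the logarithm and monotone convergence give $\mathbf E\ln\phi_\eta(X)\to K$ as $\eta\to0$. Now average $\phi_\eta$ over the cells of the grid $m+2^{-l}\mathbb Z$ inside $[m-l,m+l]$, and replace it by $\eta$ outside. This preserves (3), because the integral in (3) is unchanged at these grid points and linear between them. The resulting step functions converge a.e. to $\phi_\eta$ as $l\to\infty$, and their logarithms are uniformly bounded. This proves (4).

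For (5), apply (6) to $g=f_m$ and $\phi(m\mp y)=1\pm\theta(y)$. Then use the convexity of $\psi$ and $\int(q-p)\,dy=\alpha$. ∎

For $f$ uniform on $[a,b]$, with $S=b-a$, there are two cases.

- If $\Delta<S/2$, then $Q$ is concave, and $\phi^*$ equals $2$ on $[a,a+2\Delta)$ and $1$ on $[a+2\Delta,b]$.
- If $\Delta\ge S/2$, that is, $b\le m$, then $f_m$ is uniform on $[a,2m-a]$, and $\phi^*=1+2\Delta/S$ on $[a,b]$.

Hence

$$K(f,m)=\begin{cases}(2\Delta/S)\ln2,&\Delta<S/2,\\ \ln(1+2\Delta/S),&\Delta\ge S/2.\end{cases}\tag{7}$$

In the second case $K=K_0$. In the first, $K_0/K<1/\ln2<1.45$.

## 2.2 A UCB Policy for Unknown Shapes

The index (2) spends two outcomes on marking an interval and uses the other $t-2$ as evidence. We allow any outcomes to serve as markers.

Given $t$ outcomes and a nonempty set of ranks $A\subset\{1,\dots,t\}$, cut the line at the order statistics with these ranks. This yields open intervals $I_0,\dots,I_{|A|}$, containing $c_0,\dots,c_{|A|}$ of the remaining outcomes. Writing $g(I)=\int_Ig$, define

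$$\Lambda_{t,A}(g)=\sum_{j:c_j>0}c_j\ln\frac{c_j}{(t-|A|)\,g(I_j)},\qquad \Lambda_t(g)=\max_A\big\{\Lambda_{t,A}(g)-(2|A|+2)\ln t\big\}.$$

If $A=\{1,t\}$, and $g$ ranges over uniform densities that cover the sample, then the constraint $\Lambda_{t,A}(g)<\ln n$ produces exactly (2).

Let $\Lambda^i_s$ be computed from the first $s$ outcomes of bandit $i$. Put $L_n=\ln n+2\ln(1+\ln n)$ and

$$u_i(n,t)=\sup\Big\{\mu(g):g\in\mathcal U,\ \max_{s\le t}\Lambda^i_s(g)<L_n\Big\},\qquad\sup\emptyset=-\infty.$$

**Policy UCB-Unimodal, $\pi_{\mathcal U}$.**

i) In the first $N$ rounds, take one sample from every bandit.

ii) For $n\ge N$, choose $\pi_{\mathcal U}(n+1)$ to maximize $u_i(n,T^i_{\pi_{\mathcal U}}(n))$, with ties going to the smallest label.

The policy is invariant under changes of origin and units. Its validity rests on the classical distribution-free law of coverages (Wilks, 1941).

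**Lemma 2.** *If the outcomes are i.i.d. with density $g$, then $\mathbf P(\sup_t\Lambda_t(g)\ge x)\le3e^{-x}$.*

**Proof.** Fix $A$ with $|A|=k$. The vector $(g(I_j))_j$ has the Dirichlet density $t!\prod_jw_j^{c_j}/c_j!$ on a simplex of volume $1/k!$. Therefore

$$\mathbf E\,e^{\Lambda_{t,A}(g)}=\binom tk\,\frac{(t-k)!}{\prod_jc_j!}\prod_{j:c_j>0}\Big(\frac{c_j}{t-k}\Big)^{c_j}\le\binom tk,$$

since the factor following $\binom tk$ is a multinomial probability. Summing over $A$ and $t$,

$$\mathbf E\sup_te^{\Lambda_t(g)}\le\sum_{t\ge1}\sum_{k=1}^t\binom tk^2t^{-2k-2}\le\sum_{t\ge1}\frac1{t^2}\sum_{k\ge1}\frac1{(k!)^2}<3.$$

Markov's inequality finishes the proof. ∎

# 3. Optimality and Finite Time Bounds

From now on $\pi=\pi_{\mathcal U}$. The basic bound for bandit $i$ depends on the other bandits only through $\mu^*$.

**Theorem 1.** *Let $i$ be sub-optimal. Let $\phi\in\mathcal E_{\mu^*}$ have $k$ steps for $f_i$, the largest of height $B$, and suppose that $\kappa=\mathbf E\ln\phi(X^i_1)>0$. For all $n\ge2$ and $0<\delta<1$,*

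$$\mathbf E[T^i_\pi(n)]\le\frac{L_n+3k\ln B+6k\ln^+\!\big(6k/(\delta\kappa)\big)}{(1-\delta)\kappa}+3,\tag{8}$$

$$\mathbf E[T^i_\pi(n)]\le\frac{L_n+3k\ln B+6k\ln n}{\kappa}+3.\tag{9}$$

We draw two consequences before giving the proof.

**Theorem 2.** *The policy $\pi$ is asymptotically optimal on $\mathcal U$. For all $f_1,\dots,f_N\in\mathcal U$,*

$$\lim_n\frac{R_\pi(n)}{\ln n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K(f_i,\mu^*)}.$$

**Proof.** Divide (8) by $\ln n$, let $n\to\infty$ and then $\delta\to0$, and optimize over $\phi$ using (4). This gives $\limsup_n\mathbf E[T^i_\pi(n)]/\ln n\le1/K(f_i,\mu^*)$, which is finite by (5). So $\pi$ is UF, and (1) supplies the matching lower bound. ∎

**Theorem 3.** *Suppose that each sub-optimal $f_i$ is uniform with span $S_i$. With $K$ given by (7),*

$$R_\pi(n)\le\sum_{i:\Delta_i>0}\frac{\Delta_i\ln n}{K(f_i,\mu^*)}+O(\ln\ln n).$$

*Moreover, for all $n\ge2$, however small the gaps,*

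$$R_\pi(n)\le\sum_{i:\Delta_i>0}\big[16(S_i+\Delta_i)\ln n+6\Delta_i\big].$$

**Proof.** Take $\phi=\phi^*$, so that $\kappa=K$. If $\Delta_i<S_i/2$, then $k=B=2$. Otherwise $k=1$ and $\ln B=\kappa\ge\ln2$. The first claim is (8) with $\delta=1/\ln n$. The second follows from (9) and $L_n\le3\ln n$. ∎

In particular, if every sub-optimal support lies below $\mu^*$, then $\pi$ attains the constant of Cowan and Katehakis without being told that any bandit is uniform. The remainder is $O(\ln\ln n)$, while the one they prove for (2) is $o((\ln n)^{2/3+\beta})$ for each $\beta>0$.

**Proof of Theorem 1.** Fix an optimal bandit $i^*$. Call a time $n'\ge N$ *good* if $\sup_s\Lambda^{i^*}_s(f_{i^*})<L_{n'}$. By Lemma 2, the expected number of times that are not good is at most

$$\sum_{n'\ge2}\frac3{n'(1+\ln n')^2}\le3.$$

At a good time, the finitely many strict constraints defining $u_{i^*}$ hold for $f_{i^*}$, and hence for its small translates. So $u_{i^*}>\mu^*$.

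Suppose that $i$ is chosen at a good time $n'<n$, having been sampled $t$ times. Then $u_i(n',t)>\mu^*$. Hence some $g\in\mathcal U$ with $\mu(g)>\mu^*$ satisfies $\Lambda^i_s(g)<L_n$ for all $s\le t$.

Let $Z_s=\sum_{l\le s}\ln\phi(X^i_l)$. Among the first $s$ outcomes, take as markers the smallest and largest in each step of $\phi$, so that $|A|\le2k$. Each $I_j$ with $c_j>0$ lies within one step, on which $\phi$ has some value $\phi_j$. By Lemma 1, $\sum_j\phi_j\,g(I_j)\le1$. The log-sum inequality then gives

$$\Lambda^i_{s,A}(g)\ge\sum_jc_j\ln\phi_j\ge Z_s-2k\ln B.$$

Thus $\Lambda^i_s(g)\ge Z_s-2k\ln B-6k\ln s$. It follows that $t<\tau$, where

$$\tau=\min\{s\ge1:Z_s\ge L_n+2k\ln B+6k\ln s\}.$$

Each value of $t$ is used at most once. Counting also the initial sample, we obtain $\mathbf E[T^i_\pi(n)]\le\mathbf E\min(\tau,n)+3$.

Consider a random walk with bounded increments that are at most $\ln B$ and have mean $\nu>0$. By Wald's identity, it reaches a level $x>0$ in expected time at most $(x+\ln B)/\nu$. Applying this to $Z_s$, with $\ln s\le\ln n$, gives (9). Applying it to $Z_s-\delta\kappa s$, with $6k\ln s\le\delta\kappa s+6k\ln^+(6k/(\delta\kappa))$, gives (8). ∎

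# 4. Comparison with Policies That Know the Shape

We keep the notation of Section 2.1.

**Theorem 4.** *For every symmetric log-concave density $f$ and every $\Delta>0$,*

$$K\ \le\ K_0\ \le\ \min\big\{2(1+\alpha)K,\ \ K+\ln(1+e)\big\}.\tag{10}$$

*For the triangular density, $K_0/K\to2$ as $\Delta\to0$.*

So the worst ratio $K_0/K$ over all shapes never exceeds $4$. It tends to exactly $2$ as $\alpha\to0$, and to $1$ as $K\to\infty$.

To express this in terms of regret, let the sub-optimal bandits be log-concave, with possibly different shapes. Let $\pi'$ be any UF policy of a controller who is told every shape, and let $\alpha_i$ be the value of $\alpha$ for $(f_i,\mu^*)$. By (1) and Theorem 2,

$$\limsup_n\frac{R_\pi(n)}{R_{\pi'}(n)}\le2\Big(1+\max_{i:\Delta_i>0}\alpha_i\Big)\le4.$$

The difficulty in the proof is that a translate of $f$ may be at infinite divergence from $f$. We must widen it enough to cover the lower tail of $f$, but not so much as to spoil the fit elsewhere.

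**Proof.** Take $\mu(f)=0$, so that $m=\Delta$. Write $f=f(0)e^{-V}$, with $V$ even, convex and lower semicontinuous. Let $d=\mathbf E|X|$, $h=-\int f\ln f$ and $\Phi(x)=\mathbf P(|X|\le x)$. For $g_\sigma(x)=\sigma^{-1}f((x-\Delta)/\sigma)$ we have

$$\mathbf I(f,g_\sigma)=\ln\sigma+\mathbf E\,V\Big(\frac{X-\Delta}\sigma\Big)-\mathbf E\,V(X).$$

By Jensen's inequality, $V(d)\le\mathbf EV(X)<\infty$.

Although $g_\sigma$ has center exactly $m$, we still have $K_0\le\mathbf I(f,g_\sigma)$. Indeed, changing $(\Delta,\sigma)$ to $(\Delta+\epsilon d,\sigma+\epsilon)$ replaces $(X-\Delta)/\sigma$ by a convex combination of itself and $-d$, and we may let $\epsilon\to0$.

*Step 1: large gaps.* For $\sigma=1+\Delta/d$, the variable $(X-\Delta)/\sigma$ is a convex combination of $X$ and $-d$. Hence

$$K_0\le\ln(1+\Delta/d).\tag{11}$$

The maximum entropy property of the Laplace density gives $h\le1+\ln(2d)$. So by Lemma 1,

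$$K\ge\ln(2\Delta)-h\ge\ln(\Delta/d)-1.$$

Therefore $K_0\le\ln(1+e^{K+1})\le K+\ln(1+e)$, for every $\Delta$.

If $\alpha\ge0.9$, then $K\ge\psi(0.9)>0.49$. Since $\ln(1+e)<1.32$, we get $K_0\le3.7K\le2(1+\alpha)K$.

If $0.8\le\alpha\le0.9$, then log-concavity of $1-\Phi$ gives $1-\Phi(x)\ge10^{-x/\Delta}$ on $[0,\Delta]$. Thus $d\ge0.9\Delta/\ln10$, and $K_0<1.27$ by (11). On the other hand, $2(1+\alpha)K\ge3.6\,\psi(0.8)>1.32$.

For the remaining range $\alpha\le0.8$, we prove the stronger inequality

$$K_0\le2(1+\alpha)J.\tag{12}$$

*Step 2: the choice of scale.* For $x,z\ge0$ we have $V(x+z)\ge V(x)+V(z)$. Integrating over $z$ gives

$$f(x)\ge f(0)\,(1-\Phi(x)),\qquad x\ge0.\tag{13}$$

In particular, $f(\Delta)\ge f(0)/5$. By log-concavity, $f(x)/f(x-\Delta)$ is nonincreasing where it is defined. Put

$$x_0=\sup\{x\ge\Delta:f(x)\ge f(x-\Delta)/5>0\},\qquad\sigma=1+\Delta/x_0,\qquad r(y)=f(y/\sigma).$$

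If $x_0=\infty$, then $\sigma=1$, and the ranges beyond $x_0$ below are empty. If $x_0<\infty$, upper semicontinuity gives $f(x_0)\ge f(x_0-\Delta)/5$.

We claim that

$$r\ge\max(\sqrt{pq},\,q/5)\quad\text{on }[0,x_0+\Delta].\tag{14}$$

First, $r(y)\ge f(y)\ge\sqrt{p(y)q(y)}$. Next, for $y\le\Delta$ we have $f(y)\ge f(0)/5\ge q(y)/5$, and for $\Delta\le y\le x_0$ we have $f(y)\ge q(y)/5$ by the choice of $x_0$. Finally, for $x_0\le y\le x_0+\Delta$ we have $y/\sigma\le x_0$, so that $r(y)\ge f(x_0)\ge f(x_0-\Delta)/5\ge q(y)/5$. This proves (14).

Comparing $y/\sigma$ with $y-\Delta$ also shows that $r\le q$ on $[\Delta,x_0+\Delta]$, and that $r\ge q$ beyond $x_0+\Delta$.

Let $\ell(a,b)=a\ln(a/b)-a+b\ge0$, and define

$$D(p,q,r)=2\ell\big(p,\tfrac{p+q}2\big)+2\ell\big(q,\tfrac{p+q}2\big)-\ell(p,r)-\ell(q,r).$$

The first two terms integrate to $2J$ over $y\ge0$. Since $\int(p+q)\,dy=1$ and $\int2r\,dy=\sigma$,

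$$\mathbf I(f,g_\sigma)=2J-\int_0^\infty D(p,q,r)\,dy-(\sigma-1-\ln\sigma).\tag{15}$$

*Step 3: three ranges of $y$.* We use Proposition 1, proved at the end of the paper.

On $[\Delta,x_0+\Delta]$, part (a) and (14) give $D\ge0$.

Beyond $x_0+\Delta$, we have $p\le f(y)/5\le q/25$. Parts (b) and (c) give $-D\le2(r-q)-q/4$, which also holds where $q=0$. Let $\beta=\mathbf P(X>x_0)$. On this range, $q$ integrates to $\beta$ and $r$ integrates to $\sigma\beta$. Since $f\le f(0)/5$ beyond $x_0$, (13) gives $\beta\le1/10$. With $z=\sigma-1$,

$$-\int_{x_0+\Delta}^\infty D\,dy\ \le\ \beta\big(2z-\tfrac14\big)\ \le\ \max\big(0,\tfrac z5-\tfrac1{40}\big)\ \le\ z-\ln(1+z).$$

The last step holds because $\frac45z-\ln(1+z)$ has minimum value $\frac15-\ln\frac54>-\frac1{40}$. So the last term of (15) pays for this range.

On $[0,\Delta]$, we have $r\le f(0)$. Parts (a) and (c), with (14), give

$$-D\le2\ell(q,f(0))+(q-p)\ln\frac{f(0)}q.$$

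By (13) and the concavity of $\Phi$, we have $p\ge f(2\Delta)\ge f(0)(1-2\alpha)$. Hence $q-p\le2\alpha'q$, where $\alpha'=\min(\alpha,\frac12)$. Substitute $x=\Delta-y$ and then $u=\Phi(x)$, noting that $V(x)\le-\ln(1-u)$ by (13):

$$\begin{aligned}-\int_0^\Delta D\,dy&\le\int_0^\Delta2f\,\big(e^V-1-V+\alpha'V\big)\,dx\\ &\le\int_0^\alpha\Big[\frac u{1-u}+(1-\alpha')\ln(1-u)\Big]du=:\Gamma(\alpha).\end{aligned}$$

By Proposition 2 and (5), $\Gamma(\alpha)\le2\alpha\psi(\alpha)\le2\alpha J$. Inserting the three estimates into (15) proves (12), and with it (10).

*Step 4: sharpness.* Let $f(x)=(1-|x|)^+$ and $\Delta\to0$. Here $p+q$ is nonincreasing, so $K=J$. On $[\Delta,1-\Delta]$ we have $p+q=2(1-y)$ and $\theta=\Delta/(1-y)$. The rest of the half-line contributes $O(\Delta^2)$ to $J$. Since $\psi(\theta)=\theta^2/2+O(\theta^4)$,

$$K=\Delta^2\ln(1/\Delta)+O(\Delta^2).$$

Now let $g$ be triangular, with center $m'>\Delta$, half-width $\sigma$ and $\mathbf I(f,g)\le2K_0$. Finite divergence forces $\sigma\ge1+m'$. So the support of $g$ ends at $1+\eta$, where $\eta\ge2\Delta$ and $0\le\sigma-1\le\eta$. Since $K_0\to0$ by (11), Pinsker's inequality gives $\eta\to0$.

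For $z\in[\eta,\frac12]$, we have $f(1-z)=z$ and $g(1-z)=(z+\eta)/\sigma^2$. Their difference is $\eta(1+O(z))$. Using $\ell(a,b)\ge(a-b)^2/(2\max(a,b))$,

$$\mathbf I(f,g)\ge\int_\eta^{1/2}\frac{\eta^2(1-O(z))}{2(z+\eta)}\,dz=\frac{\eta^2}2\Big(\ln\frac1\eta-O(1)\Big)\ge2\Delta^2\Big(\ln\frac1\Delta-O(1)\Big).$$

Together with (10), this gives $K_0/K\to2$. ∎

The same estimates give a comparison that holds at every horizon, uniformly over shapes and gaps.

**Theorem 5.** *There is an absolute constant $C$ such that, if bandit $i$ is sub-optimal and log-concave, then for all $n\ge2$, with $K_0=K_0(f_i,\mu^*)$,*

$$\mathbf E[T^i_\pi(n)]\le C\,\frac{\ln n+\ln^2(2+1/K_0)}{K_0}+C.$$

**Proof.** Use the notation above, with $f=f_i$ and $m=\mu^*$.

Suppose first that $\Delta\le100d$. Then $K_0\le13J$. This follows from (12) if $\alpha\le0.8$, and otherwise from (11) and $J\ge\psi(0.8)$.

By log-concavity, $\theta$ is nondecreasing. Let $\lambda(y)=0$ if $\theta(y)<\sqrt J/2$. Otherwise let $\lambda(y)$ be the largest power of $\frac12$ not exceeding $\theta(y)/2$. Then $\phi(m\mp y)=1\pm\lambda(y)$ defines a member of $\mathcal E_m$ with $O(\ln(2/J))$ steps and $B\le\frac32$.

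Given $|X-m|=y$, the mean of $\ln\phi(X)$ is at least $\theta\lambda-\lambda^2$. This is at least $3\theta^2/16$ when $\lambda>0$. Since $\psi(\theta)\le\theta^2$, we get $\kappa\ge\frac3{16}(J-J/4)\ge J/8$. Now apply (8) with $\delta=\frac12$.

If $\Delta>100d$, take $\phi=\frac12+\frac\Delta{8d}\mathbf 1_{[-2d,2d]}$. The second term has integral $\Delta/2$ and vanishes to the right of $m-\Delta/2$, so $\phi\in\mathcal E_m$. By Markov's inequality, $\kappa\ge\frac12\ln(\Delta/(16d))$. By (11), this is at least a constant multiple of $\max(1,\ln B,K_0)$. Apply (8) with $k=3$ and $\delta=\frac12$. ∎

**Remark 1 (the uniform shape is exceptional).** By (7), the uniform shape has $K=K_0$ for all large gaps. No other symmetric log-concave shape does. To see this, let $\gamma=\max_xxf(x)$, which is less than $\frac12$ unless $f$ is uniform. Every $g\in\mathcal F_f$ satisfies $g(x)\le\gamma/|x-\mu(g)|$. Since $f$ decays exponentially, $K_0\ge\ln(\Delta/\gamma)-h-o(1)$ as $\Delta\to\infty$. On the other hand, the density proportional to $f\big((|x-\Delta|-\Delta-\sqrt\Delta)^+\big)$ shows that $K\le\ln(2\Delta)-h+o(1)$.

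**Remark 2 (the hypotheses are needed).** If the controller knows only that the densities are symmetric, the infimum in (1) is at most $\ln2$, as one sees by averaging $f$ with a reflection. Since $K_0$ is unbounded, no constant factor is then possible.

Log-concavity of the true shape cannot be dropped either. Let $f=\epsilon\,\mathrm{Unif}[-1,1]+(1-\epsilon)\,\mathrm{Unif}[-M,M]$, with $M\ge1/\epsilon$ and $\Delta=1$. Inserting a plateau into $f$, as in Lemma 1, gives $K\le\ln(1+2f(0))\le2\epsilon$. Now take $g\in\mathcal F_f$ with center above $1$ and finite divergence, so that its relative scale $\sigma$ exceeds $1$.

- If $\sigma\ge\frac32$, then $g([-M,M])\le\frac23+\epsilon$.
- If $\sigma<\frac32$, then $g\le1/(2M)$ on $[-1,-\frac12]$, where $f\ge\epsilon/2$.

For large $M$ we therefore have $K_0\ge-\ln(\frac23+\epsilon)$, and $K_0/K$ is unbounded as $\epsilon\to0$.

We do not know whether the factor $1+\alpha$ in (10) can be removed. We have also not studied the cost of computing the index.

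## Additional Proofs

**Proposition 1.** *Let $0\le p\le q$ with $q>0$.*

*(a) If $\max(\sqrt{pq},q/5)\le r\le q$, then $D(p,q,r)\ge0$.*

*(b) If $p\le q/25$, then $D(p,q,q)\ge q/4$.*

*(c) If $r\ge q$, then $D(p,q,q)-D(p,q,r)=2\ell(q,r)+(q-p)\ln(r/q)$. This quantity is nondecreasing in $r$ and at most $2(r-q)$.*

**Proof.** Both sides of the identity in (c) equal $2(r-q)-(p+q)\ln(r/q)$, and (c) follows. For the rest, take $q=1$ by homogeneity. Then

$$D=p\ln p-2(1+p)\ln\tfrac{1+p}2+(1+p)(1+\ln r)-2r,\qquad\frac{\partial D}{\partial p}=\ln\frac{4pr}{(1+p)^2}.$$

So $D$ is nonincreasing in $p$ when $r\le1$. Part (b) follows from $D(\frac1{25},1,1)>0.27$.

For (a), it suffices to show that

$$w(r)=D(r^2,1,r)=(1+3r^2)\ln r-2(1+r^2)\ln\tfrac{1+r^2}2+(1-r)^2$$

is nonnegative on $[\frac15,1]$. Let $v(r)=w'(r)/r$. Then

$$v(r)=6\ln r-4\ln\tfrac{1+r^2}2+\big(1-\tfrac1r\big)^2,\qquad v'(r)=\frac{2(-r^4+r^3+2r^2+r-1)}{r^3(1+r^2)}.$$

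The polynomial in the numerator increases from $-1$ to $2$ on $[0,1]$. So $v$ first decreases and then increases to $v(1)=0$. Hence $w'$ changes sign at most once on $(0,1)$, from positive to negative. The minimum of $w$ on $[\frac15,1]$ is therefore at an endpoint, and $w(\frac15)>0.19$ while $w(1)=0$. ∎

**Proposition 2.** *For $0<\alpha\le0.8$, we have $\Gamma(\alpha)\le2\alpha\psi(\alpha)$.*

**Proof.** With $\omega=-\ln(1-\alpha)$, integration gives

$$\Gamma(\alpha)=\omega-\alpha-(1-\alpha')\big(\alpha-(1-\alpha)\omega\big).$$

Thus $\Gamma(0.5)<0.117$ and $\Gamma(0.8)<0.571$. The corresponding values of $2\alpha\psi(\alpha)$ exceed $0.125$ and $0.588$.

For $\alpha\le\frac12$,

$$\Gamma(\alpha)=\sum_{k\ge2}\frac{k-1}{k(k+1)}\alpha^{k+1}+\sum_{k\ge1}\frac{\alpha^{k+2}}{k(k+1)}.$$

So $\Gamma(\alpha)/\alpha^3$ is increasing, and $\Gamma(\alpha)\le8\,\Gamma(0.5)\,\alpha^3\le\alpha^3\le2\alpha\psi(\alpha)$.

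For $\alpha\ge\frac12$,

$$\Gamma(\alpha)-2\alpha\psi(\alpha)=\sum_{k\ge1}\frac{2k-1}{2k(k+1)}\alpha^{k+1}-\sum_{j\ge1}\frac{\alpha^{2j+1}}{j(2j-1)}.$$

Since $(4j-1)(2j-1)\ge4(2j+1)$ for $j\ge2$, only the coefficient of $\alpha^3$ is negative. The difference divided by $\alpha^2$ is therefore convex. It is negative at $0.5$ and at $0.8$, and hence in between. ∎
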